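# Pairwise Causal Slopes with an Unobserved Discrete Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the regression $y=h(x)+u$, with $h$ unknown and $x$ bounded and endogenous, when an instrument exists but has not been recorded. The instrument takes finitely many values, is independent of the unobservables, and raises the regressor of every unit without changing ranks. Under continuity conditions, the distribution of $(x,y)$ is shown to determine the causal slopes between the regressor values that the instrument connects, and the joint distribution with the missing instrument. When the first stage is known, this holds for every form of confounding and almost all assignment probabilities. An additive first stage need not be known, under a support condition. When the first stage is entirely unknown, the result holds under a linear independence condition on the conditional distributions of the disturbance. For a binary instrument, and with further smoothness and rank conditions, the slopes can then be estimated at the rate that is optimal when the instrument is observed. Suitable weighted averages of them are root-$n$ normal, which gives an endogeneity test for the linear model that uses only $x$ and $y$.

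**Keywords:** Endogeneity, latent instrument, nonparametric identification, pairwise slopes, triangular model.

**JEL:** C12, C14, C26, C36

## 1 Introduction

Let us begin with one explanatory variable and a random sample from

$$y_i=h(x_i)+u_i,\qquad i=1,\dots,n. \tag{1}$$

With $h(x)=\beta_0+\beta_1x$ this is the model of Chan and Mátyás (2024). They estimate $\beta_1$ by a weighted average of the slopes $\Delta y_{ij}/\Delta x_{ij}$, where $\Delta x_{ij}=x_i-x_j$. Their main aim is to detect endogeneity from $x$ and $y$ alone. This needs some restriction, because replacing $(h,u)$ by $(h-\delta,\,u+\delta(x))$ does not change the data.

The restriction considered here is that a natural experiment has moved the regressor:

$$x_i=T_{z_i}(v_i),\qquad z_i\in\{0,\dots,L\},\qquad z_i\perp(v_i,u_i). \tag{2}$$

Here $v_i=T_0(v_i)$ is the baseline value of the regressor, and it may be dependent on $u_i$. The arm $z_i$ is **not observed**. There are now two kinds of pairs.

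- Two different units form an observed pair, but its slope is confounded.
- One unit in two different arms forms a pair that is never observed, but its slope is causal:

$$\beta(v,z)=\frac{h(T_zv)-h(v)}{T_zv-v},\qquad z\ge1. \tag{3}$$

The Wald estimand is the $\Delta x$-weighted average of the slopes (3). The question is whether these slopes can be recovered without knowing who was in which arm.

With $z$ observed, (1)–(2) is the familiar triangular model; see Newey, Powell and Vella (1999). Torgovitsky (2015) and D'Haultfœuille and Février (2015) treat observed discrete instruments, and the idea of iterating the maps $T_z$ is theirs.

The closest work with $z$ unobserved is Ebbes et al. (2005), who take $h$ linear, the first stage additive and $(v,u)$ jointly normal. Reiersøl (1950), Ben-Moshe (2021), Lewbel, Schennach and Zhang (2024) and Schkoda, Robeva and Drton (2024) study linear models whose errors are jointly normal or built from independent components. Rigobon (2003) and Lewbel (2012) use heteroskedasticity with respect to observed exogenous variables. Dong et al. (2026) confine $E(u\mid x)$ to a subspace that excludes the structural function.

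The present paper makes none of these assumptions. It requires instead a bounded regressor and an instrument that moves every unit, so it does not nest those models.

## 2 A Simple Case

Let $z$ be binary, $x=v+z$, and let the baseline take values in $(0,2)$. Fix $v\in(0,1)$. Units observed at $x=v$ all have $z=0$, and units at $x=v+2$ all have $z=1$. Units at $x=v+1$ are a mixture of the same two baseline types, each in the opposite arm.

The distribution of $y$ at $v+1$ is therefore a mixture of two observable distributions. One is the distribution at $v$, shifted by $h(v+1)-h(v)$. The other is the distribution at $v+2$, shifted by $h(v+1)-h(v+2)$. This is an identity between whole distributions, with only two unknown shifts.

With a weaker instrument almost all values of $x$ are mixtures, but an identity with alternating signs survives. The difficulty is to show that it has no false solution. This is done in three cases:

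1. The first stage is known. Any confounding is allowed, and a null set of assignment probabilities is excluded (Proposition 1).
2. The first stage is unknown but additive, with a support condition and the same exclusion (Corollary 1).
3. The first stage and the number of arms are unknown, and the shape of the distribution of $u$ varies with $v$ (Proposition 2).

## 3 Some Analytical Results

### 3.1 Notations and Definitions

**Assumption 1.** $L\ge1$, $p_z=P(z_i=z)>0$ for each $z$, and $z_i$ is independent of $(v_i,u_i)$.

**Assumption 2.** The density $g$ of $v$ is continuous and positive on a bounded open interval $J$, and zero elsewhere. Each $T_z$ is continuous on $\bar J$ and has a continuous positive derivative on $J$. On $\bar J$, $v=T_0v<T_1v<\dots<T_Lv$.

**Assumption 3.** The function $h$ is continuous, and $\kappa(v,t)=E(e^{\mathrm itu}\mid v)$ is continuous in $v\in J$.

A *structure* is a model (1)–(2) satisfying these assumptions. No moment of $u$ is required. The *first stage* is $(L,p,g,T_1,\dots,T_L)$. Knowing it is equivalent to knowing the distribution of $(z,x)$.

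Put $\chi(v,t)=g(v)\kappa(v,t)$, with $\chi=0$ outside $J$. If $f$ is the density of $x$, the distribution of $(x,y)$ is described by

$$\psi(x,t)=f(x)E(e^{\mathrm ity}\mid x)=e^{\mathrm ith(x)}\sum_{z=0}^Lp_z\frac{\chi(T_z^{-1}x,t)}{T_z'(T_z^{-1}x)}. \tag{4}$$

A term is zero when $x\notin T_z(J)$. An *exponential polynomial* is a finite sum $\sum_la_le^{\mathrm it\omega_l}$ with complex $a_l$ and real $\omega_l$.

### 3.2 Known or Additive First Stage

The first stage may be known from the design of a programme, or from another survey that records $(z,x)$ but not $y$. This is the data configuration of Cross and Manski (2002), in which only bounds are available without further assumptions. Write $r=(p_1/p_0,\dots,p_L/p_0)$.

**Proposition 1.** *Fix the maps $T_z$ and any distribution of $(v,u)$ satisfying Assumptions 1 to 3.*

*(a) For all but countably many $v\in J$ there is a non-zero polynomial $R_v$, not depending on $h$, with the following property. If $R_v(r)\neq0$, every structure with the same first stage and the same distribution of $(x,y)$ has the same slopes $\beta(v,1),\dots,\beta(v,L)$.*

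*(b) For $p$ outside a Lebesgue null set, which is countable when $L=1$, every such structure has the same slopes at all $v\in J$ and the same distribution of $(x,y,z)$.*

*Proof.* See the Appendix.

Call a structure *additive* if $T_zv=v+\pi_z$, the interval $J$ is longer than $\pi_L$, and $g$ has positive finite limits at both ends of $J$. In this case no outside information is needed.

**Corollary 1.** *Fix the shifts and the distribution of $(v,u)$ of an additive structure. For $p$ outside a null set, every additive structure with the same distribution of $(x,y)$ has the same first stage, slopes and distribution of $(x,y,z)$. If also $L\ge2$ and $\pi_2/\pi_1$ is irrational, it has the same $h$ on the support of $x$, up to a constant.*

*Proof.* See the Appendix.

In the last case an unrecorded three-valued instrument identifies an entire nonparametric regression function, whatever the confounding.

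### 3.3 Unknown First Stage

Without additivity, the distribution of $x$ does not determine the first stage. It has to be found from the outcome.

**Assumption 4.** If $v_1,\dots,v_N\in J$ are distinct, $P_1,\dots,P_N$ are exponential polynomials and $\sum_lP_l(t)\kappa(v_l,t)=0$ on $[-1,1]$, then every $P_l$ is zero.

This requires the translates of the conditional distributions of $u$ to be linearly independent, as in the criterion of Yakowitz and Spragins (1968) for finite mixtures.

**Example.** Let $u=\rho(v)+\sigma(v)\varepsilon$, where $\varepsilon$ is independent of $v$ and is normal, logistic, Student or symmetric stable. Let $\rho$ and $\sigma>0$ be continuous, with $\sigma$ strictly monotone. Then Assumption 4 holds, as shown in the Appendix. The function $\rho$, which carries the endogeneity, is otherwise arbitrary. None of this form needs to be known.

**Proposition 2.** *Two structures that satisfy Assumptions 1 to 4 and give the same distribution of $(x,y)$ have the same number of arms, first stage, slopes (3) and distribution of $(x,y,z)$.*

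*Proof.* See the Appendix.

There are no exceptional probabilities in this result.

### 3.4 What about the Restrictions?

**Proposition 3.** *(a) Let $y$ be standard logistic and independent of $x$. Let the density of $x$ be continuous and positive on a bounded open interval, and zero elsewhere. This distribution is generated by two structures with $L=1$, $p_1=1/2$ and a common first stage. All slopes are zero in one of them and not in the other.*

*(b) If $T_1v>v$ is required only on the open interval $J$, Proposition 1(b) is false. Identification can then fail for every $p_1<1/(1+e)$.*

*Proof.* See the Appendix.

By (a), the exceptional set in Proposition 1 can be non-empty, and Assumption 4 cannot simply be deleted from Proposition 2. By (b), it matters that the instrument also moves the extreme units.

### 3.5 Loss Function

Let us now turn to estimation, with $L=1$. Write $T=T_1$ and $\beta(v)=\beta(v,1)$.

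The *chain* through $v\in J$ is the longest sequence $v_0<\dots<v_m$ that contains $v$ and has $v_k\in J$ and $v_{k+1}=Tv_k$ for $k<m$. Call $v$ *regular* if $v_0\notin T(\bar J)$ and $v_m\notin\bar J$. All but finitely many points are regular.

Define weights along the chain by $c_{k+1}=-(p_0/p_1)T'(v_k)c_k$, with weight one at $v$. For real $d_k$ and $\delta_k=h(v_k)-d_k$, Equation (4) gives

$$\sum_{k=0}^mc_ke^{-\mathrm itd_k}\psi(v_k,t)=p_0\sum_{k=0}^{m-1}c_k\chi(v_k,t)\left(e^{\mathrm it\delta_k}-e^{\mathrm it\delta_{k+1}}\right). \tag{5}$$

This vanishes at the true shifts $d_k=h(v_k)-h(v)$.

Let $\mathcal K$ be a compactly supported $C^2$ kernel with integral one, let $\mathcal K_b(\cdot)=b^{-1}\mathcal K(\cdot/b)$, and put

$$\hat\psi(x,t)=n^{-1}\sum_i\mathcal K_b(x_i-x)e^{\mathrm ity_i}.$$

Use the real inner product $\langle\xi,\xi'\rangle=\frac12\operatorname{Re}\int_{-1}^1\xi\overline{\xi'}\,dt$ and its norm. For $\theta=(a_k,d_k,c_k)_{k=1}^j$, and with $(a_0,d_0,c_0)=(v,0,1)$, define

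$$\hat\Gamma(v,\theta)=\sum_{k=0}^jc_ke^{-\mathrm itd_k}\hat\psi(a_k,t). \tag{6}$$

The loss $\|\hat\Gamma\|^2$ is a sum over pairs of observations. It involves the outcomes only through the $\Delta y_{ij}$.

Fix a large constant $M$. Let $\Theta_j(v)$ contain those $\theta\in[-M,M]^{3j}$ for which $a_1<\dots<a_j$ and the points $v,a_1,\dots,a_j$ are at least $1/M$ apart. The true value $\theta(v)$ lists the other $m$ points of the chain, with their shifts and weights.

#### 3.5.1 Case 1: known first stage

The points and weights are known, so the loss is minimised over the shifts only.

**Proposition 4.** *Let Assumptions 1 to 3 hold with $L=1$. Let $v$ be regular, let the true shifts lie in $[-M,M]$, and let $b\to0$ and $nb\to\infty$. For all but finitely many $p_1$, the estimated shifts are consistent, and hence so is the estimate of $\beta(v)$.*

*Proof.* See the Appendix.

#### 3.5.2 Case 2: unknown first stage

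The estimator looks for the shortest identity of the form (5) that involves $v$.

- Step 1. For $j=1,2,\dots$, minimise $\|\hat\Gamma(v,\theta)\|$ over $\Theta_j(v)$.
- Step 2. Stop at the first $j$ for which the minimum is at most $1/\log n$. Call a minimiser $\hat\theta(v)$.
- Step 3. Take the smallest $\hat a_k>v$ and set $\hat\beta(v)=\hat d_k/(\hat a_k-v)$. If a step cannot be completed, set $\hat\beta(v)=0$.

**Assumption 5.** For an integer $s\ge2$:

- (i) $g$ and $h$ are $C^s$ on $\mathbb R$, and $T$ is $C^{s+1}$ with $T'>0$ on $\bar J$. The derivatives $\partial_v^l\kappa$, $l\le s$, are continuous on $\bar J\times[-1,1]$. The moments of $\mathcal K$ of orders $1,\dots,s-1$ vanish.
- (ii) For any finitely many distinct $v_l\in J$, the functions $\kappa(v_l,t)$, $\mathrm it\kappa(v_l,t)$ and $\partial_v\kappa(v_l,t)$ on $[-1,1]$ are linearly independent over $\mathbb R$.
- (iii) $I$ is a compact interval of regular points, and $\theta(v)$ is interior to $\Theta_m(v)$ for all $v\in I$.

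Part (ii) is a first-order version of the strong identifiability of Chen (1995). It holds in the Example when $\rho$ and $\sigma$ are differentiable and $\sigma'$ never vanishes. Under (i) the density of $x$ is smooth, so no jump reveals the instrument.

**Proposition 5.** *Under Assumptions 1 to 5, with $L=1$ and $b=(\log n/n)^{1/(2s+1)}$,*

$$\sup_{v\in I}|\hat\beta(v)-\beta(v)|=O_p\left((\log n/n)^{s/(2s+1)}\right).$$

*With the rest of the structure fixed and $M$ large enough, this is uniform over $h$ in a bounded subset of $C^s$.*

*Proof.* See the Appendix.

**Remark 1.** Observing $z$ would not improve this rate. Take the normal case of the Example, with $z$ observed and everything except $h$ known. Let $h$ be supported in a subinterval of $I$ shorter than $\min(Tv-v)$. On that subinterval $\beta(v)=-h(v)/(Tv-v)$, and $y-\rho(v)$ follows a Gaussian regression on $h(x)$. The Kullback–Leibler divergence between two such models is at most $Cn\int(h-\tilde h)^2$. The usual sup-norm lower bound therefore applies and gives the same rate (Stone, 1982; Tsybakov, 2009, Section 2.6).

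### 3.6 Confidence Intervals

Let $w$ be continuous on $\mathbb R$, zero outside $I$, and have integral one. With the estimator of Case 2, define

$$\beta_w=\int w(v)\beta(v)\,dv,\qquad\hat\beta_w=\int w(v)\hat\beta(v)\,dv.$$

In the linear model $\beta_w=\beta_1$.

**Proposition 6.** *Under Assumptions 1 to 5, with $L=1$, $s\ge3$ and $b=n^{-1/5}$,*

$$\sqrt n(\hat\beta_w-\beta_w)=n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)\overset d\to N(0,E\xi_i^2),$$

*where $\xi_i$ is a bounded, mean-zero function of $(x_i,y_i)$. The estimates $\hat\xi_i$ in Equation (A.4) satisfy $\max_i|\hat\xi_i-\xi_i|=o_p(1)$.*

*Proof.* See the Appendix.

When $E\xi_i^2>0$, the usual normal interval with standard error $n^{-1}(\sum_i\hat\xi_i^2)^{1/2}$ is asymptotically valid.

## 4 Multivariate Extension

Proposition 1 does not depend on $x$ being a scalar. Let $v\in\mathbb R^K$ have a density that is continuous on $\mathbb R^K$ and positive exactly on a bounded open set $J$. Let $T_0$ be the identity. Let $T_1,\dots,T_L$ be $C^1$ diffeomorphisms of $\mathbb R^K$ that raise the first coordinate by at least a positive constant. Coordinates that are not moved play the role of control variables, and they may be endogenous.

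**Proposition 7.** *Let these conditions replace Assumption 2, and let $p$ and the $T_z$ be known. Fix the $T_z$ and the distribution of $(v,u)$. For $p$ outside a null set, the distribution of $(x,y)$ determines $h(T_zv)-h(v)$ for all $v\in J$ and all $z$, and the distribution of $(x,y,z)$.*

*Proof.* See the Appendix.

## 5 Testing for Endogeneity

### 5.1 Covariance Test

Let $h$ be linear and $\hat u_i=y_i-\hat\beta_wx_i$. With these residuals, the statistic proposed by Chan and Mátyás (2024),

$$S=n^{-2}\sum_{i>j}\Delta x_{ij}\Delta\hat u_{ij},$$

estimates the covariance between the regressor and the structural disturbance. Let $\tau^2$ be the variance of $(x_i-Ex)(u_i-Eu)-\operatorname{Var}(x)\xi_i$. Let $\hat\tau^2$ be its sample analogue, based on $\hat u_i$ and $\hat\xi_i$.

**Proposition 8.** *Let $h$ be linear, $Eu^2<\infty$ and $\tau>0$. Under the assumptions of Proposition 6,*

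$$\sqrt n\,\{S-\operatorname{Cov}(x,u)\}/\hat\tau\overset d\to N(0,1).$$

*Proof.* See the Appendix.

The two-sided test based on $\sqrt nS/\hat\tau$ thus has the correct asymptotic size. It is consistent against every structure in this class with $\operatorname{Cov}(x,u)\ne0$.

### 5.2 Implications

The identification results recover the whole distribution of $(x,y,z)$. Under their assumptions, any hypothesis that the population distribution could refute with the instrument can also be refuted without it. This includes exogeneity when $h$ is nonlinear.

The asymptotic results hold for a fixed first stage and a fixed distribution of $(v,u)$. They are not uniform as the instrument becomes weak or as Assumptions 4 and 5(ii) approach failure. In particular, the null hypothesis in Section 5.1 is zero covariance. Full independence of $u$ and $v$ is excluded by Assumption 4.

## 6 Conclusion

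For a bounded regressor, a discrete instrument that moves every unit leaves linear identities among shifted conditional distributions of the outcome. Under the conditions given, these identities determine the causal pairwise slopes without a functional form for the regression and without a record of the instrument. Estimation has been developed for a binary instrument only, and finite-sample performance has not been examined. Continuous instruments and unbounded light-tailed regressors remain open.

## Mathematical Appendix

### Preliminaries

**Lemma 1.** *Let $\phi_1,\dots,\phi_N$ be continuous functions on $[-1,1]$, and let $q_1,\dots,q_N$ be polynomials on $\mathbb R^L$. There is a non-zero polynomial $R$ with the following property. If $R(r^0)\ne0$, $d\in\mathbb R^N$, and*

$$\sum_\alpha q_\alpha(r)e^{\mathrm itd_\alpha}\phi_\alpha(t)=0\quad\text{on }[-1,1] \tag{A.1}$$

*holds at $r=r^0$, then it holds at every $r$ with the same $d$.*

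*Proof.* The exponential polynomials form a ring $\mathcal E$, whose non-zero elements have finitely many zeros in $[-1,1]$. Choose a maximal subfamily $(\phi_\mu)$ that is linearly independent over $\mathcal E$. By maximality there are a non-zero $P\in\mathcal E$, a finite set $\Omega\subset\mathbb R$ and constants $a_{\alpha\mu\omega}$ such that

$$P\phi_\alpha=\sum_\mu\sum_{\omega\in\Omega}a_{\alpha\mu\omega}e^{\mathrm it\omega}\phi_\mu\quad\text{for all }\alpha.$$

For each $\mu$ and each set $W$ of pairs $(\alpha,\omega)$, put $R_{\mu,W}=\sum_{(\alpha,\omega)\in W}a_{\alpha\mu\omega}q_\alpha$. There are finitely many of these polynomials, and they do not depend on $d$. Let $R$ be the product of those that are not identically zero.

Given $d$, let $W(\lambda)=\{(\alpha,\omega):d_\alpha+\omega=\lambda\}$. Multiplying the left side of (A.1) by $P$ gives

$$\sum_\mu\phi_\mu(t)\sum_\lambda R_{\mu,W(\lambda)}(r)e^{\mathrm it\lambda}.$$

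If this vanishes at $r^0$, independence gives $R_{\mu,W(\lambda)}(r^0)=0$ for all $\mu$ and $\lambda$. Since $R(r^0)\neq0$, each of these polynomials is identically zero. The expression therefore vanishes for every $r$. Dividing by $P$ and using continuity gives the result. ∎

**Comparing two structures.** Take two structures with the same distribution of $(x,y)$, and mark the second with a tilde. Extend each $T_z$ to $\mathbb R$ with unit slope outside $J$, and extend each $\tilde T_z$ likewise. For $z\ge1$ these maps move every point up by at least some $\Delta>0$.

Remove from $\mathbb R$ the endpoints of $J$ and $\tilde J$, together with their images under all compositions of the maps and their inverses. The remaining set $X$ is invariant, and its complement is countable.

On functions on $X$ that vanish to the left of some point, define

$$(U_z\phi)(T_zv)=\phi(v)/T_z'(v),\qquad A=\sum_{z\ge0}p_zU_z,\qquad U_r=\sum_{z\ge1}r_zU_z.$$

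Then $A^{-1}=p_0^{-1}\sum_{j\ge0}(-U_r)^j$. If $\phi$ vanishes to the left of $a$, only the terms with $j\le(x-a)/\Delta$ contribute at $x$. All sums below are therefore finite.

Let $\delta=h-\tilde h$, and let $D$ denote multiplication by $e^{\mathrm it\delta(x)}$. For each $t$, the two versions of (4) agree almost everywhere and are continuous at the points of $X$. Hence

$$\tilde\chi=\tilde A^{-1}DA\chi\quad\text{on }X. \tag{A.2}$$

Suppose that $A=\tilde A$ and that $\delta(T_zv)=\delta(v)$ for all $v\in J$ and all $z$. Then $DA\chi=AD\chi$, so $\tilde\chi=D\chi$. Thus $(\tilde v,\tilde u)$ is distributed as $(v,u+\delta(v))$, and the two structures give the same distribution of $(x,y,z)$. It is enough to establish these two conditions.

### Proof of Proposition 1

Here $A=\tilde A$, and $X$ depends only on $J$ and the $T_z$. Fix $v\in J\cap X$ and $z\ge1$. Choose $j$ so that $x^*=T_z^{j+1}v$ lies to the right of $\bar J$. For arbitrary $r\in\mathbb R^L$ put

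$$F(r,t)=\left[(1+U_r)^{-1}D(1+U_r)\chi\right](x^*,t).$$

This is a finite sum of terms $q_\alpha(r)e^{\mathrm it\delta(x_\alpha)}\chi(v_\alpha,t)$. The monomials $q_\alpha$ and the points $x_\alpha,v_\alpha$ do not depend on $p$, $h$ or $\tilde h$. Let $R$ be the polynomial that Lemma 1 provides for this sum.

At the true $r$, Equation (A.2) gives $F(r,t)=\tilde\chi(x^*,t)=0$. If $R(r)\ne0$, then $F$ vanishes on $\mathbb R^L\times[-1,1]$.

Now set all coordinates of $r$ to zero except $r_z=\lambda$. We have

$$(1+\lambda U_z)^{-1}D(1+\lambda U_z)=D+\sum_{l\ge0}(-1)^l\lambda^{l+1}U_z^l(DU_z-U_zD).$$

The coefficient of $\lambda^{j+1}$ in $F$ is thus a non-zero constant times

$$\left(e^{\mathrm it\delta(T_zv)}-e^{\mathrm it\delta(v)}\right)\chi(v,t).$$

It must vanish, while $\chi(v,t)\ne0$ for small $t$. Hence $\delta(T_zv)=\delta(v)$. Taking $R_v$ to be the product of these polynomials over $z$ proves (a).

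The real zero set of a non-zero polynomial is null, and it is finite when $L=1$. Take the union of the zero sets of $R_v$ over a countable dense subset of $J\cap X$. Continuity of $\delta$ then gives (b). ∎

### Proof of Corollary 1

Write $J=(v_-,v_+)$. The density $f(x)=\sum_zp_zg(x-\pi_z)$ jumps up by $p_zg(v_-+)$ at each point $v_-+\pi_z$, and these points all lie below $v_+$. Its only other jumps are downward, at the points $v_++\pi_z$. So $f$ determines $L$, $J$, the shifts and $p$, and then $g=A^{-1}f$. Proposition 1(b) now applies.

For the last claim, $\delta$ has period $\pi_1$ on $[v_-,v_++\pi_1]$. Extend it periodically to $\mathbb R$. For $v\in[v_-,v_-+\pi_1]$, the point $v+\pi_2$ lies in $[v_-,v_++\pi_1]$ and $\delta(v+\pi_2)=\delta(v)$. The extension is therefore continuous with two incommensurable periods, so it is constant. Since $\delta(v+\pi_z)=\delta(v)$, the function $\delta$ is constant on the support of $x$. ∎

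### Proof of Proposition 2

The argument compares the first and last points of supports, as is done for minimal-span bases in coding theory (Kschischang and Sorokine, 1995).

For $v\in J\cap X$, let $1_v$ be the indicator of $\{v\}$ and put $B(\cdot,v)=\tilde A^{-1}DA1_v$. Each $B(x,v)$ is an exponential polynomial in $t$. By (A.2),

$$\tilde\chi(x,t)=\sum_vB(x,v)g(v)\kappa(v,t),$$

and the sum is finite. For $x\notin\tilde J$ the left side is zero, so Assumption 4 gives $B(x,v)=0$ for every $v$. Thus $B(\cdot,v)$ is supported on a finite subset of $\tilde J$. It is not zero, because

$$\tilde AB(\cdot,v)=DA1_v. \tag{A.3}$$

Let $b_-\le b_+$ be the extreme points of its support. The support of the left side of (A.3) has extreme points $b_-$ and $\tilde T_{\tilde L}b_+$, since a single term contributes at each. On the right side the extreme points are $v$ and $T_Lv$. Hence $v=b_-\in\tilde J$ and

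$$\tilde T_{\tilde L}v\le\tilde T_{\tilde L}b_+=T_Lv.$$

Exchanging the two structures gives $J=\tilde J$ and $\tilde T_{\tilde L}=T_L$. It follows that $b_+=v$, and (A.3) becomes $B(v,v)\tilde A1_v=DA1_v$.

Comparing supports gives $L=\tilde L$ and $T_zv=\tilde T_zv$ on $J\cap X$, and so on $\bar J$ by continuity. Comparing values then gives $B(v,v)\tilde p_z=p_ze^{\mathrm it\delta(T_zv)}$ for all $z$. Setting $t=0$ shows that $p=\tilde p$. Therefore $A=\tilde A$ and $\delta(T_zv)=\delta(v)$. ∎

### Verification of the Example

We use the tail ordering argument of Teicher (1963). In each listed case the characteristic function $\varphi$ of $\varepsilon$ is positive and analytic on $(0,\infty)$. Moreover $\eta(t)=-t\varphi'(t)/\varphi(t)\sim Ct^a$ as $t\to\infty$, for some $C,a>0$. So $\varphi(\sigma_2t)/\varphi(\sigma_1t)$ decays faster than any power when $\sigma_2>\sigma_1$.

Here $\kappa(v,t)=e^{\mathrm it\rho(v)}\varphi(\sigma(v)t)$, and a linear relation on $[-1,1]$ extends to $(0,\infty)$ by analyticity. Among the points that appear in a non-trivial relation, take the $v_l$ with the smallest $\sigma$, and divide by $\kappa(v_l,t)$.

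For Assumption 4 this gives $P_l(t)\to0$, which is impossible for a non-zero exponential polynomial. For Assumption 5(ii) it gives

$$C_1+\mathrm iC_2t+C_3\{\mathrm it\rho'-\eta(\sigma t)\sigma'/\sigma\}\to0$$

with real constants. The real part forces $C_3=C_1=0$, and then $C_2=0$. ∎

### Proof of Proposition 3

Let $\ell$ be the standard logistic density. Its logarithm is 1-Lipschitz.

(a) Take $Tv=v+1$ and $p_1=1/2$. Let $g$ be the trapezoidal density on $(0,6)$ that is constant on $[1,5]$. The first structure has $h=0$ and $u\sim\ell$, independent of $v$.

For the second, let $\gamma\not\equiv0$ be continuous and supported in $(2,3)$, with $|\gamma|<\log2$. Put $h(x)=\gamma(x)+\gamma(x-1)$, and give $(v,u)$ the density

$$k(v,u)=g(v)\{2\ell(u+\gamma(v))-\ell(u)\}\ge0.$$

Since $g$ is constant on $[1,5]$,

$$\tfrac12\{k(x,u)+k(x-1,u)\}=f(x)\ell(u+h(x)).$$

So $y$ is again logistic and independent of $x$. However, $\beta(v)=\gamma(v+1)$ on $(1,2)$.

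The quantile transformation carries $f$ into any density allowed in the statement. Applied to $x$ and $v$, it preserves Assumptions 1 to 3.

(b) Work first on the real line, with $Tv=v+1$, $h=0$ and $k(v,u)=\ell(v)\ell(u)$. Let $\delta$ be continuous, compactly supported and non-zero, with $|\delta|\le\epsilon\le1$. On densities, $U$ maps $k$ to $k(v-1,u)$ and $D$ maps it to $k(v,u-\delta(v))$. For $r=p_1/p_0<1/e$ put

$$\tilde k=Dk+r\sum_{j\ge0}(-rU)^j(DU-UD)k.$$

We have $|Dk-k|\le C\epsilon k$, $|(DU-UD)k|\le C\epsilon\,Uk$ and $U^jk\le e^jk$. So the series converges, and $\tilde k>0$ for small $\epsilon$.

Each term of the series integrates to zero in $u$, so $\tilde k$ is a density with the same marginal for $v$. Also $(1+rU)\tilde k=D(1+rU)k$. Hence $\tilde h=-\delta$ and $\tilde k$ give the same distribution of $(x,y)$, with slopes that are not all zero.

Transforming $x$ and $v$ by the logistic distribution function gives $J=(0,1)$, with $T$ fixing both endpoints. ∎

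### Proof of Proposition 4

Up to a common factor, $c_k=(-p_0/p_1)^k\prod_{l<k}T'(v_l)$. Apply Lemma 1 to the right side of (5), viewed as a polynomial in $p_0/p_1$. For all but finitely many $p_1$, it can vanish on $[-1,1]$ only if the coefficient of each power does. This means that $\delta_k=\delta_{k+1}$ for all $k$. The population loss thus has a unique zero, at the true shifts.

The function $\psi$ is continuous at the points of a regular chain, so $\|\hat\psi(v_k,\cdot)-\psi(v_k,\cdot)\|=o_p(1)$. The loss therefore converges uniformly over the compact set of shifts, and consistency follows. ∎

### Proof of Proposition 5

Let $\Gamma$ be (6) with $\psi$ in place of $\hat\psi$. On $I$ the chain length $m$ is constant, and $\theta(v)$ is continuously differentiable.

*Zeros of $\Gamma$.* Suppose that $\Gamma(v,\theta)=0$ with $\theta\in\Theta_j(v)$. Write $c(x)$ and $d(x)$ for the weight and shift attached to a point $x$, with $c(x)=0$ at unlisted points. By (4) and Assumption 4, for every $x\in J$,

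$$p_0c(x)e^{\mathrm it\{h(x)-d(x)\}}+\frac{p_1c(Tx)}{T'(x)}e^{\mathrm it\{h(Tx)-d(Tx)\}}=0.$$

Hence $c(Tx)=-(p_0/p_1)T'(x)c(x)$. When these weights are non-zero, $d(Tx)-d(x)=h(Tx)-h(x)$. Since $c(v)=1$, the whole chain is listed, with its true weights and shifts. So $j\ge m$, and $\theta=\theta(v)$ if $j=m$.

*The derivative.* Let $G(v)$ be the derivative of $\Gamma$ in $\theta$ at $\theta(v)$. Index a direction $(\dot a_k,\dot d_k,\dot c_k)$ along the chain, with zero entries at $v$. Put $\omega=e^{-\mathrm ith}\psi$ and $\dot e_k=h'(v_k)\dot a_k-\dot d_k$. The directional derivative is $e^{\mathrm ith(v)}$ times

$$\sum_{k=0}^m\left\{(\dot c_k+\mathrm itc_k\dot e_k)\,\omega(v_k,t)+c_k\dot a_k\,\partial_x\omega(v_k,t)\right\}.$$

Suppose that it vanishes, and apply Assumption 5(ii). For $k<m$, the coefficient of $\partial_v\kappa(v_k,t)$ gives

$$p_0c_k\dot a_k+p_1c_{k+1}\dot a_{k+1}/T'(v_k)^2=0.$$

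Starting from $v$, this shows that all $\dot a_k$ are zero. In the same way the coefficients of $\mathrm it\kappa(v_k,t)$ give $\dot e_k=0$, and those of $\kappa(v_k,t)$ give $\dot c_k=0$. So $G(v)$ is injective.

*Separation.* By these two facts and compactness, there is a $c^*>0$ such that, for all $v\in I$,

$$\|\Gamma(v,\theta)\|\ge c^*\ \text{ on }\Theta_j(v),\ j<m,\qquad\|\Gamma(v,\theta)\|\ge c^*|\theta-\theta(v)|\ \text{ on }\Theta_m(v).$$

Only one derivative of $h$ has been used. On compact intervals, bounded subsets of $C^s$ are relatively compact in $C^1$. So $c^*$ can be chosen uniformly over such a set.

*Sampling error.* Put $\epsilon_l=\sup_x\|\partial_x^l(\hat\psi-\psi)(x,\cdot)\|$ for $l=0,1$. By Assumption 5(i), $\psi$ is compactly supported and $C^s$ in $x$, so the bias is $O(b^{s-l})$.

Since $|e^{\mathrm ity}|=1$, Bernstein's inequality on a polynomial grid bounds the expected squared supremum over $x$ of the centred term by $C\log n/(nb^{2l+1})$. The constant does not depend on $t$ or $h$. Integrating over $t$ gives

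$$\epsilon_l=O_p\left(b^{-l}\left\{b^s+\sqrt{\log n/(nb)}\right\}\right).$$

For $j\le m$ we have $\|\hat\Gamma-\Gamma\|\le C\epsilon_0$ uniformly. With probability tending to one, Step 2 therefore stops at $j=m$ for all $v\in I$, and

$$c^*|\hat\theta(v)-\theta(v)|\le\|\Gamma(v,\hat\theta(v))\|\le2C\epsilon_0.$$

The slope is a Lipschitz function of $\theta$ near $\theta(v)$, which gives the result. ∎

### Proof of Proposition 6

The averaging step follows the partial means argument of Newey (1994). With the stated bandwidth, $\epsilon_0(\epsilon_0+\epsilon_1)=o_p(n^{-1/2})$ and $b^s=o(n^{-1/2})$.

By the preceding proof, $\hat\theta(v)$ is interior with probability tending to one, so it satisfies the first-order condition. Both $|\hat\theta-\theta|$ and $\|\hat\Gamma(v,\hat\theta)\|$ are $O_p(\epsilon_0)$. On the segment joining $\theta$ and $\hat\theta$, the derivative of $\hat\Gamma$ is $G+O_p(\epsilon_0+\epsilon_1)$. Hence, uniformly on $I$,

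$$G^*\{\hat\Gamma(v,\theta(v))+G(\hat\theta-\theta)\}=o_p(n^{-1/2}),$$

where $G^*$ is the adjoint. Let $\nabla(v)$ be the gradient in $\theta$ of the ratio in Step 3, and put $\zeta(v)=-G(G^*G)^{-1}\nabla(v)$. Then

$$\hat\beta_w-\beta_w=n^{-1}\sum_i\xi_{ni}+o_p(n^{-1/2}),$$

where

$$\xi_{ni}=\int w(v)\sum_{k=0}^mc_k(v)\,\mathcal K_b(x_i-a_k(v))\left\langle\zeta(v),e^{\mathrm it(y_i-d_k(v))}\right\rangle dv. \tag{A.4}$$

Define $\hat\xi_i$ by the same formula, using $\hat\theta(v)$ and the derivative of $\hat\Gamma$ at that point.

Each $a_k(\cdot)$ is an iterate of $T$ or of its inverse, so its derivative is continuous and bounded away from zero on $I$. The substitution $x=a_k(v)$ gives

$$\xi_{ni}=\int\mathcal K_b(x_i-x)\Lambda(x,y_i)\,dx.$$

The function $\Lambda$ is bounded and does not depend on $n$. It is uniformly continuous in $x$, uniformly in $y$, because $w$ vanishes at the ends of $I$. So $\xi_{ni}$ converges uniformly to $\xi_i=\Lambda(x_i,y_i)$.

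Since $\Gamma(v,\theta(v))=0$, the bias bound gives $E\xi_{ni}=O(b^s)$. Thus $E\xi_i=0$, and both the mean and the variance of $n^{-1/2}\sum_i(\xi_{ni}-\xi_i)$ tend to zero. The central limit theorem gives the first claim.

The estimates of $c_k$, $d_k$ and $\zeta$ are uniformly consistent. Replacing $a_k$ by $\hat a_k$ changes the kernel in (A.4) by $O_p(\epsilon_0b^{-2})$, on a set of $v$ of length $O_p(b)$. Since $\epsilon_0/b=o_p(1)$, the second claim follows. ∎

### Proof of Proposition 7

Replace $T_z'$ by the absolute Jacobian determinant, and interpret left and right by the first coordinate. The function $\chi$ is now continuous on $\mathbb R^K$, so (A.2) holds everywhere. Setting $t=0$ in it gives $\tilde g=g$. The proof of Proposition 1 then applies without further change. ∎

### Proof of Proposition 8

Let $\hat\sigma_x^2=n^{-1}\sum_i(x_i-\bar x)^2$. Expanding the sum over pairs gives

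$$S=n^{-1}\sum_i(x_i-\bar x)u_i-\hat\sigma_x^2(\hat\beta_w-\beta_1).$$

By Proposition 6 and the central limit theorem, $\sqrt n\{S-\operatorname{Cov}(x,u)\}\overset d\to N(0,\tau^2)$. Since $x$ is bounded, $\max_i|\hat u_i-\beta_0-u_i|=o_p(1)$. Together with the uniform consistency of the $\hat\xi_i$, this gives $\hat\tau\overset p\to\tau$. ∎
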